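# Efficient Stabilization of Edge-Weighted Matching Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matching game may have an empty core, and stabilization asks for a smallest change to its network that makes the core non-empty. Ito, Kakimura, Kamiyama, Kobayashi and Okamoto solved this problem in polynomial time for edge addition, vertex removal and vertex addition when all edges have unit weight. Koh and Sanità extended vertex removal to arbitrary weights. We treat the two addition operations for arbitrary weights.

Our main result is a strongly polynomial algorithm that finds the fewest pairs of players whose weights must be changed to obtain a non-empty core. An optimal solution only adds edges, possibly parallel to existing ones. If every new edge must weigh a fixed multiple $\rho$ of the largest existing weight, then this form of edge addition is polynomial-time solvable for $\rho\ge 2$ and **NP**-hard for $0<\rho<2$. The corresponding threshold for vertex addition is $1/2$. If parallel edges are forbidden and the new weights are free, edge addition is polynomial-time solvable on graphs with no $K_{t,t}$ subgraph, for every fixed $t$. On general graphs even its feasibility is **NP**-hard, already with two distinct weights.

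## 1. INTRODUCTION

In many markets the participants work in pairs and divide what each pair earns. A *matching game* describes such a market by a graph whose vertices are the players and whose edge weights are the earnings of the possible pairs. A coalition is worth the maximum weight of a matching among its members. The *core* consists of the divisions of the total worth under which every coalition receives at least its own worth. A graph is *stable* if its game has a non-empty core. A triangle with equal weights is not stable, and so one asks how little a graph must be changed to become stable.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [12] studied this question for unit weights. They gave polynomial-time algorithms for edge addition, vertex removal and vertex addition. The result on vertex removal was found independently by Ahmadian, Hosseinzadeh and Sanità [1]. Edge removal is **NP**-hard [6].

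Later work on arbitrary weights has concentrated on removal. Koh and Sanità [14] solved vertex removal in polynomial time, and ruled out a constant-factor approximation for edge removal unless **P** = **NP**. With vertex capacities, vertex removal is **NP**-hard [11], whereas capacity reduction is polynomial-time solvable [17]. Chandrasekaran et al. [7] showed that minimizing the total increase of the weights of existing edges is hard to approximate, even when the weights start at one. To our knowledge, the polynomial-time results for edge addition and vertex addition have remained confined to unit weights; see the survey [4].

We consider the following operations on graphs with arbitrary positive weights. We always minimize the number of operations. Thus the weights are earnings, and not the modification costs of the weighted variants in [12].

**Edge addition:** A new edge may join any two players. If they are already adjacent, only the heavier edge matters, so the operation raises the weight of the pair. We speak of *simple* edge addition when only non-adjacent pairs may be chosen. The two versions coincide when all old and new weights are one.

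**Vertex removal:** Players are deleted with their edges. Some players may be protected from deletion.

**Vertex addition:** New players are introduced, with edges to any other players.

### Our Results.

Let $n$ be the number of vertices, $W$ the largest edge weight, and $\gamma(G)$ the fewest vertices whose removal makes $G$ stable. Let $\eta(G)$ be the fewest pairs whose weights must be changed to make $G$ stable, where edges may be added, removed or reweighted at will. In other words, $\eta(G)$ is the Hamming distance from the game to the matching games with non-empty core.

We compute $\eta(G)$ with $O(n^4)$ arithmetic operations, and attain it by adding edges of any prescribed weight $\omega\ge 2W$ (Section 3). The difficult case is the one in which $n$ is odd and every optimal fractional matching saturates all vertices. For unit weights, this is the case in which no solution exists in the model of [12]. Here $\eta(G)$ can be $(n-1)/2$ while $\gamma(G)=1$. In every other case $\eta(G)=\lceil\gamma(G)/2\rceil$ and any $\omega\ge W$ suffices, which contains the formula of [12].

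For vertex removal, we strengthen the algorithmic result of [14] by allowing a fixed number of protected vertices and a prescribed parity of the solution (Section 4). Vertex addition needs exactly $\gamma(G)$ new vertices, and any $\omega\ge W/2$ suffices. We also settle combinations of the operations (Section 5). The results of Section 5 can also be deduced quickly from [14].

Simple edge addition with freely chosen weights is polynomial-time solvable on graphs with no $K_{t,t}$ subgraph, for fixed $t$ (Section 6). This covers planar graphs and graphs of bounded degree. Section 7 shows that the problem is **NP**-hard on general graphs, and that the constants $2$ and $1/2$ above are best possible unless **P** = **NP**.

**Table 1:** Complexity of stabilization. An asterisk marks a result proved here. Where $\rho$ appears, new edges have weight $\rho W$ for a fixed $\rho>0$.

| Operation | All old and new weights one | Arbitrary weights |
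|---|---|---|
| Edge addition | Polynomial [12] | Polynomial for free weights or $\rho\ge2$; **NP**-hard for $\rho<2$ [∗] |
| Simple edge addition | Polynomial [12] | For free weights: polynomial without $K_{t,t}$ ($t$ fixed); **NP**-hard in general [∗] |
| Vertex removal | Polynomial [1, 12] | Polynomial [14], also with a parity constraint and a fixed number of protected vertices [∗] |
| Vertex addition | Polynomial [12] | Polynomial for free weights or $\rho\ge1/2$; **NP**-hard for $\rho<1/2$ [∗] |

### Relation to Network Bargaining.

In the model of Kleinberg and Tardos [13], each player may close one deal with a neighbor, and the two split the weight of their edge. Such a network has a stable outcome exactly when it has a balanced one [13], and exactly when its matching game has a non-empty core [3]. Hence $\eta(G)$ is also the fewest deals that an outside party must create or subsidize for a balanced outcome to exist. The number of subsidies can thus be minimized efficiently, in contrast to the total subsidy studied in [7].

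### Relation to Linear Programming.

Stability means that the fractional matching program has an integral optimal solution [5, 9]. Ito et al. analyze this program through the Gallai–Edmonds decomposition. Koh and Sanità, extending Balas [2], minimize the number of odd cycles in a basic optimal solution.

We work with the dual program. Given a feasible dual solution, we count the vertices of positive value that a best matching of tight edges leaves exposed. We prove that every optimal dual solution minimizes this count, even under arbitrary lower bounds on the variables (Lemma 2). Zero lower bounds give a short proof of the polynomial-time result of [14]. Non-zero bounds let us force a chosen player to remain unmatched, which resolves the difficult case above. The proof compares two dual solutions in the spirit of Nemhauser and Trotter [16] and of the decomposition lemma of Demange and Gale [8].

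## 2. PRELIMINARIES

### Covers and Stable Graphs.

Let $G=(V,E)$ be a simple graph with positive rational edge weights $w$. We put $w(uv)=0$ for non-adjacent $u,v$. The input graph is assumed to have at least one edge. We write $y(S)=\sum_{v\in S}y(v)$, and $\partial M$ for the set of vertices covered by a matching $M$. The other vertices are *exposed*.

A *cover* is a vector $y\in\mathbb R_+^V$ with $y(u)+y(v)\ge w(uv)$ for all $uv\in E$. An edge is *$y$-tight* if equality holds. By duality, the minimum of $y(V)$ over all covers is the maximum weight $\nu_f(G)$ of a fractional matching. The graph is stable if and only if some matching has weight $\nu_f(G)$ [5, 9].

A *tight pair* $(M,y)$ consists of a cover $y$ and a matching $M$ of $y$-tight edges. A vertex is *deficient* for this pair if it is exposed by $M$ and has $y(v)>0$. A tight pair with no deficient vertex is a *certificate*. Complementary slackness gives the following.

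**PROPOSITION 1.** *A graph is stable if and only if it has a certificate.*

A set $X\subseteq V$ is a *vertex-removal stabilizer* if $G-X$ is stable.

**LEMMA 1.** *A set $X$ is a vertex-removal stabilizer if and only if $G$ has a tight pair that exposes all of $X$ and has no deficient vertex outside $X$.*

PROOF. Such a pair restricts to a certificate of $G-X$. Conversely, a certificate of $G-X$ extends to such a pair by setting $y=W$ on $X$. □

### Covers with Lower Bounds.

For a cover $y$, let $\operatorname{def}(y)$ be the minimum number of deficient vertices of a tight pair $(M,y)$. For $a\in\mathbb R_+^V$, a cover is *$a$-minimum* if it minimizes $y(V)$ among the covers with $y\ge a$. When $a=0$, we call it *minimum*.

Both objects can be computed with $O(n^3)$ arithmetic operations by standard matching algorithms [18]. An $a$-minimum cover is $a$ plus a minimum cover for the weights $\max\{0,w(uv)-a(u)-a(v)\}$. The latter comes from an assignment problem on the bipartite double of $G$; see [5]. A matching attaining $\operatorname{def}(y)$ is a maximum-weight matching of tight edges, where each edge is weighted by its number of ends with positive value.

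**LEMMA 2.** *If $y$ is an $a$-minimum cover, then $\operatorname{def}(y)\le\operatorname{def}(y')$ for every cover $y'\ge a$.*

PROOF. Partition $V$ into $V^+$, $V^-$ and $V^0$ according to whether $y'-y$ is positive, negative or zero. Since both vectors are covers, we have:

(i) A $y$-tight edge with one end in $V^-$ has its other end in $V^+$.

(ii) A $y'$-tight edge with one end in $V^+$ has its other end in $V^-$.

Let $S\subseteq V^-$, and let $T\subseteq V^+$ be the set of its neighbors along $y$-tight edges. We have $y>y'\ge a$ on $S$. For small $\varepsilon>0$, lowering $y$ by $\varepsilon$ on $S$ and raising it by $\varepsilon$ on $T$ therefore gives a cover that is at least $a$. The minimality of $y$ implies $|T|\ge|S|$. By Hall's theorem, a matching $N$ of $y$-tight edges matches all of $V^-$ into $V^+$.

Let $M'$ attain $\operatorname{def}(y')$. Let $s$ be the number of its edges between $V^0$ and $V^-$, and let $d$ be the number of vertices of $V^0$ deficient for $(M',y')$. By (ii), $M'$ covers at most $|V^-|-s$ vertices of $V^+$. Since $y'>0$ on $V^+$,

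$$\operatorname{def}(y')\ge |V^+|-|V^-|+s+d. \tag{1}$$

Let $M$ consist of $N$ and the edges of $M'$ inside $V^0$. Then $(M,y)$ is a tight pair. It has no deficient vertex in $V^-$, and at most $|V^+|-|V^-|$ in $V^+$. It has at most $s+d$ in $V^0$, because by (ii) no edge of $M'$ joins $V^0$ to $V^+$. So $\operatorname{def}(y)$ is at most the right-hand side of (1). □

By Lemmas 1 and 2,

$$\gamma(G)=\operatorname{def}(y)\quad\text{for every minimum cover } y. \tag{2}$$

We also need a primal counterpart of Lemma 2. Given $a$ and a cover $y\ge a$, a *packing* is a family of vertex-disjoint *pieces*. Each piece is a tight edge, an odd cycle of tight edges, or a single vertex $v$ with $y(v)=a(v)>0$. Pieces of the last two kinds are *odd*. The next proof is the usual alternating-tree argument for fractional matchings; compare [2, 14].

**LEMMA 3.** *If $y$ is an $a$-minimum cover, then there is a packing with at most $\operatorname{def}(y)$ odd pieces that covers every vertex of positive value. It can be found in polynomial time.*

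PROOF. Start with a matching attaining $\operatorname{def}(y)$. It suffices to show how to reduce the number of uncovered vertices of positive value while creating at most one odd piece.

Let $v$ be such a vertex. Grow a tree from $v$, starting with $S=\{v\}$ and $T=\emptyset$. Whenever a tight edge joins $S$ to a vertex $u'$ outside the tree that lies on an edge piece $u'u''$, add both edges to the tree, and put $u'$ in $T$ and $u''$ in $S$. At the end, $|S|=|T|+1$. For $u\in S$, *shifting to $u$* means exchanging piece and non-piece edges along the tree path from $v$ to $u$. This leaves $u$ uncovered in place of $v$. There are three ways to make progress.

1. Some $u\in S$ has $y(u)=a(u)$. Shift to $u$, and make $u$ a piece if $y(u)>0$.
2. A tight edge joins two vertices of $S$. It closes an odd cycle with the tree, and the vertex $u$ of this cycle nearest to $v$ lies in $S$. Shift to $u$, and replace the edge pieces on the cycle by the cycle itself.
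3. A tight edge joins $u\in S$ to a vertex $u'$ outside the tree. Then $u'$ is uncovered or lies on an odd piece. Shift to $u$ and add the piece $uu'$. If $u'$ lay on an odd piece, replace that piece by a perfect matching of its remaining vertices.

If none applies, then $y>a$ on $S$, and every tight edge at $S$ leads to $T$. Lowering $y$ slightly on $S$ and raising it by the same amount on $T$ contradicts minimality. □

**PROPOSITION 2.** *For every minimum cover $y$, we can find in polynomial time a tight pair $(M,y)$ with exactly $\gamma(G)$ deficient vertices, each of value at most $W/2$.*

PROOF. Apply Lemma 3 with $a=0$, so that all odd pieces are cycles. Every tight edge has an end of value at most $W/2$. Expose one such vertex on each cycle, and match the rest of the cycle. By (2), this leaves at most $\gamma(G)$ deficient vertices, and fewer is impossible. □

## 3. EDGE ADDITION

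Adding an edge $uv$ of weight $\omega$ replaces $w(uv)$ by $\max\{w(uv),\omega\}$. A set of added edges that makes $G$ stable is an *edge-addition stabilizer*. Its size is at least $\eta(G)$.

For $r\in V$, define $a_r(v)=w(rv)$ for $v\in V\setminus\{r\}$. Let $\gamma_r(G)$ be the value of $\operatorname{def}$ at an $a_r$-minimum cover of $G-r$. By Lemma 2, it does not depend on the cover chosen.

**THEOREM 1.** *We have*

$$\eta(G)=\begin{cases}\lceil\gamma(G)/2\rceil & \text{if } n \text{ is even},\\[2pt] \min_{r\in V}\lceil\gamma_r(G)/2\rceil & \text{if } n \text{ is odd}.\end{cases}$$

*For every $\omega\ge 2W$, there is an edge-addition stabilizer consisting of $\eta(G)$ disjoint edges of weight $\omega$.*

We begin by translating arbitrary modifications into vertex removals.

**LEMMA 4.**

1. *Suppose that a stable graph $G'$ arises from $G$ by removing or adding $i$ vertices in total, and by changing the weights of $j$ pairs of old vertices. The edges at new vertices are arbitrary. Then $G$ has a vertex-removal stabilizer of size at most $i+2j$, which has even size if $i=0$.*
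2. *Let $F$ be a partition of a vertex-removal stabilizer $X$ into pairs, and let $\omega\ge2W$. Then adding $F$ with weight $\omega$ makes $G$ stable.*

PROOF. For the first part, take a certificate $(M,y)$ of $G'$. Deleting an exposed vertex, or both ends of an edge of $M$, leaves a certificate of the remaining graph. Delete all new vertices and their partners in $M$. At most $i$ vertices of $G$ are now missing.

While both ends of some changed pair remain, do the following. If one of its ends is covered, delete that end and its partner. Otherwise, delete both ends. There are at most $j$ such steps, and each deletes exactly two vertices of $G$. What remains is a stable induced subgraph of $G$ with its original weights.

For the second part, take a certificate $(M,y)$ of $G-X$, and put $y=\omega/2\ge W$ on $X$. Then $(M\cup F,y)$ is a certificate of the new graph. □

PROOF OF THEOREM 1. By Lemma 4, $2\eta(G)$ is the minimum size of a vertex-removal stabilizer of even size, and the last assertion holds. It remains to determine this size.

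Suppose that $n$ is even. The size is at least $2\lceil\gamma(G)/2\rceil$. Take a tight pair whose set $X$ of deficient vertices has size $\gamma(G)$. The number of exposed vertices is even, so if $|X|$ is odd we can add another exposed vertex to $X$. By Lemma 1, the lower bound is attained.

Suppose that $n$ is odd, and let $X$ be a vertex-removal stabilizer of even size. A certificate $(M,y)$ of $G-X$ exposes some vertex $r$, and so $y(r)=0$. Put $y=W$ on $X$. The restriction of $y$ to $V\setminus\{r\}$ is a cover of $G-r$ that is at least $a_r$. With $M$, it has $|X|$ deficient vertices. Lemma 2 gives $\gamma_r(G)\le|X|$, and hence $2\lceil\gamma_r(G)/2\rceil\le|X|$.

Conversely, fix any $r$. Take a tight pair $(M,y)$ of $G-r$ with $y\ge a_r$ whose set $X_r$ of deficient vertices has size $\gamma_r(G)$. Setting $y(r)=0$ gives a tight pair of $G$. By Lemma 1, both $X_r$ and $X_r\cup\{r\}$ are vertex-removal stabilizers. One of them has size $2\lceil\gamma_r(G)/2\rceil$. □

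For example, let $G=K_n$ with unit weights and odd $n\ge3$. Then $\gamma(G)=1$. The $a_r$-minimum cover is identically one and has no tight edge, so $\gamma_r(G)=n-1$ and $\eta(G)=(n-1)/2$.

Outside the difficult case, lighter edges are enough.

**THEOREM 2.** *Suppose that $n$ is even, or $\gamma(G)$ is even, or $\nu_f(G-r)=\nu_f(G)$ for some vertex $r$. Then $\eta(G)=\lceil\gamma(G)/2\rceil$. For every $\omega\ge W$, an edge-addition stabilizer of this size with all weights equal to $\omega$ can be found in polynomial time.*

PROOF. Write $\gamma=\gamma(G)$. Lemma 4 gives $\eta(G)\ge\lceil\gamma/2\rceil$. We will find a tight pair and a set $X$ of $2\lceil\gamma/2\rceil$ exposed vertices, all of value at most $W/2$, that contains every deficient vertex. Raising the values on $X$ to $\omega/2$ and pairing $X$ by new edges then gives a certificate.

Take $(M,y)$ from Proposition 2, and let $X$ be its set of deficient vertices. If $\gamma$ is even, we are done. If $\gamma$ is odd and $n$ is even, there is another exposed vertex. It has value zero, and we add it to $X$.

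Otherwise, $\gamma$ is odd and $\nu_f(G-r)=\nu_f(G)$ for some $r$. The restriction of $y$ to $G-r$ is a cover of total value $\nu_f(G-r)-y(r)$. Thus $y(r)=0$, and the restriction is a minimum cover. Dropping the edge of $M$ at $r$, if there is one, shows that $\gamma(G-r)\le\gamma+1$.

Apply Proposition 2 to this cover of $G-r$. The resulting matching forms with $y$ a tight pair of $G$ that exposes $r$. It has at most $\gamma+1$ deficient vertices, and at least $\gamma$ by (2). Let $X$ consist of these vertices, together with $r$ if there are only $\gamma$ of them. □

For unit weights and $\omega=1$, a minimum stabilizer contains no existing edge, since adding one changes nothing. Moreover, $\gamma(G)$ is then twice the difference between the fractional and integral matching numbers [12, Theorem 4]. So Theorem 2 contains Theorem 2 of [12], whose hypothesis says that $n$ is even or an optimal fractional matching misses a vertex.

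The proof of Theorem 1 gives the following procedure.

**Algorithm for edge addition with arbitrary weights**

**Step 1.** If $n$ is even, compute a minimum cover $y$ and a matching attaining $\operatorname{def}(y)$. Let $X$ be the set of deficient vertices, with one more exposed vertex if needed to make $|X|$ even.

**Step 2.** If $n$ is odd, compute for each $r$ an $a_r$-minimum cover $y$ of $G-r$ and a matching attaining $\operatorname{def}(y)$. Take its set of deficient vertices, and add $r$ if the size is odd. Let $X$ be a smallest of these $n$ sets.

**Step 3.** Pair the vertices of $X$ arbitrarily, and add these pairs with weight $\omega\ge2W$.

**THEOREM 3.** *The value $\eta(G)$ and a minimum-size edge-addition stabilizer, with free weights or any prescribed weight $\omega\ge2W$, can be computed with $O(n^4)$ arithmetic operations.* □

## 4. VERTEX REMOVAL

We now protect a set $Q$ of vertices from removal. Koh and Sanità [14] handle the case in which all vertices of a given maximum-weight matching are protected. Here $Q$ is arbitrary but small.

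**THEOREM 4.** *Given $Q\subseteq V$ and a parity, we can find a smallest vertex-removal stabilizer that avoids $Q$ and whose size has that parity, or decide that none exists. The running time is $n^{O(|Q|+1)}$ times a polynomial in the input size.*

We can guess the partners of the protected vertices, but their values range over a continuum. The next lemma replaces a guess of these values by a guess of a small integer vector.

Let $P\subseteq V$, let $R=V\setminus P$, and let $M_0$ be a matching of $G[P]$. Call a cover of $G$ *admissible* if it makes $M_0$ tight and vanishes on $P\setminus\partial M_0$. For such a cover $y$, let $\operatorname{def}_R(y)$ be the value of $\operatorname{def}$ at its restriction to $G[R]$. For $k\in\{0,\dots,n\}^P$, consider the linear program

$$\mathrm{LP}(k):\qquad \min\Big\{\,y(R)+\sum_{q\in P}k(q)y(q)\ \Big|\ y \text{ is admissible}\Big\}.$$

It has an optimal solution whenever an admissible cover exists.

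**LEMMA 5.** *For every admissible cover $y^*$, there is a vector $k\in\{0,\dots,n\}^P$ such that every optimal solution $y$ of $\mathrm{LP}(k)$ satisfies $\operatorname{def}_R(y)\le\operatorname{def}_R(y^*)$.*

PROOF. For $u\in R$, let $a(u)$ be the maximum of $0$ and the numbers $w(uq)-y^*(q)$ with $q\in P$. Let $z$ agree with $y^*$ on $P$, and with an $a$-minimum cover of $G[R]$ on $R$. Then $z$ is admissible. Since $y^*\ge a$ on $R$, Lemmas 2 and 3 give a packing in $G[R]$, with respect to $z$, that has at most $\operatorname{def}_R(y^*)$ odd pieces. On the set $R_0\subseteq R$ that it leaves uncovered, $z$ is zero.

For each single-vertex piece $u$, we have $z(u)=a(u)>0$. We can therefore choose a $z$-tight edge from $u$ to $P$. Let $k(q)$ be the number of chosen edges at $q\in P$. Define $x\in\mathbb R_+^E$ to be $1$ on the chosen edges and the edge pieces, $1/2$ on the edges of the cycle pieces, and $0$ elsewhere. Every cover $y$ of $G$ satisfies

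$$y(R)+\sum_{q\in P}k(q)y(q)=y(R_0)+\sum_{uv\in E}x(uv)\big(y(u)+y(v)\big)\ \ge\ \sum_{e\in E}x(e)w(e).$$

Equality holds for $z$, and hence for every optimal solution $y$ of $\mathrm{LP}(k)$. So $y$ vanishes on $R_0$, and all edges of the packing are $y$-tight. Expose one vertex of each odd piece and match the other vertices of the packing. This leaves at most $\operatorname{def}_R(y^*)$ deficient vertices in $R$. □

PROOF OF THEOREM 4. Enumerate all sets $P\supseteq Q$ with $|P|\le2|Q|+1$, all matchings $M_0$ of $G[P]$, and all $k\in\{0,\dots,n\}^P$. There are $n^{O(|Q|+1)}$ choices.

Whenever $\mathrm{LP}(k)$ is feasible, compute an optimal solution $y$ and a matching $M_1$ of $G[R]$ attaining $\operatorname{def}_R(y)$. Let $X\subseteq R$ be the set of deficient vertices of $(M_0\cup M_1,y)$. If $|X|$ has the required parity, record $X$. Otherwise, record $X\cup\{v\}$ for an exposed vertex $v\notin Q\cup X$, if there is one. Every recorded set is feasible by Lemma 1. Return a smallest one, or report infeasibility if none was recorded.

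To prove optimality, let $X^*$ be an optimal solution. Take a certificate $(M^*,y^*)$ of $G-X^*$, and put $y^*=W$ on $X^*$. Let $M_0$ consist of the edges of $M^*$ that meet $Q$. Let $P$ consist of $Q\cup\partial M_0$ and, if there is one, a vertex $r\notin Q\cup X^*$ exposed by $M^*$.

Then $y^*$ is admissible, $X^*\subseteq R$, and no edge of $M^*$ joins $P$ to $R$. Thus $\operatorname{def}_R(y^*)\le|X^*|$. By Lemma 5, some $k$ yields $|X|\le|X^*|$.

If $|X|$ has the wrong parity, then $|X|<|X^*|$, and we need only show that $v$ exists. If $r$ was chosen, take $v=r$. Otherwise $M^*$ matches $R\setminus X^*$ perfectly, so $|R\setminus X|$ is odd and $M_1$ exposes a vertex of $R\setminus X$. □

## 5. VERTEX ADDITION

Vertex addition has no parity obstacle. In fact, allowing a single vertex operation removes the obstacle for edge addition as well.

**THEOREM 5.**

1. *The fewest new vertices that make $G$ stable is $\gamma(G)$. For every $\omega\ge W/2$, this is attained by pendant vertices whose edges have weight $\omega$.*
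2. *Let $i_1,i_2,j$ be non-negative integers with $i_1+i_2\ge1$. Then $G$ can be made stable by at most $i_1$ vertex removals, $i_2$ vertex additions and $j$ changes of the weight of a pair, with freely chosen weights, if and only if $i_1+i_2+2j\ge\gamma(G)$.*

*In both parts, a solution can be found in polynomial time.*

PROOF. The lower bounds follow from Lemma 4. Take $(M,y)$ from Proposition 2, and let $X$ be its set of deficient vertices.

For the first part, match each $v\in X$ to a new pendant vertex of value $\omega-y(v)\ge0$. This gives a certificate.

For the second part, form $\min\{j,\lfloor\gamma(G)/2\rfloor\}$ disjoint pairs in $X$. Add them with weight $W$, raise the values of their ends to $W/2$, and put them in $M$. At most $i_1+i_2$ vertices of $X$ remain. Remove up to $i_1$ of them, and treat the others as in the first part. □

The remaining case $i_1=i_2=0$ is Theorem 1.

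## 6. SIMPLE EDGE ADDITION

An edge-addition stabilizer is *simple* if it uses only pairs that are non-adjacent in $G$. In this section its weights may be chosen freely.

**THEOREM 6.** *Suppose that $G$ has no $K_{t,t}$ subgraph. We can find a minimum-size simple edge-addition stabilizer, or decide that none exists, in time $n^{O(t^2)}$ times a polynomial in the input size. Its edges can be given any weight $\omega\ge2W$.*

Call a set of vertices *pairable* if it can be partitioned into pairs that are non-adjacent in $G$. This can be tested by a perfect matching computation in the complement graph.

**LEMMA 6.** *There is a simple edge-addition stabilizer of size at most $j$ if and only if there is a pairable vertex-removal stabilizer of size at most $2j$.*

PROOF. Let $F$ be a simple stabilizer, and let $(M,y)$ be a certificate of the enlarged graph. Apply Lemma 1 to the tight pair $(M\setminus F,y)$ of $G$. It shows that the pairable set $\partial(M\cap F)$ is a vertex-removal stabilizer. The converse follows from Lemma 4, with any $\omega\ge2W$. □

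Below, a vertex is not counted among its own non-neighbors.

**LEMMA 7.** *Suppose that $G$ has no $K_{t,t}$ subgraph. If $|X|$ is even and each vertex of $X$ has at least $2t$ non-neighbors in $X$, then $X$ is pairable.*

PROOF. Take a largest family of disjoint non-adjacent pairs in $X$, and suppose that it misses two vertices $u,v$. All their non-neighbors in $X$ are paired. Choose disjoint sets $A$ and $B$ of size $t$, where $A$ consists of partners of non-neighbors of $u$, and $B$ of partners of non-neighbors of $v$.

Some $a\in A$ and $b\in B$ are non-adjacent. If $ab$ is in the family, replace it by $ub$ and $av$. Otherwise, replace their pairs $aa'$ and $bb'$ by $ua'$, $ab$ and $b'v$. Either way the family grows, a contradiction. □

PROOF OF THEOREM 6. By Lemma 6, we seek a smallest pairable vertex-removal stabilizer. Put $L=4t^2+t$. For a set $Y$ of $L$ vertices, let $Q_Y$ be the set of vertices of $G$ with fewer than $4t$ non-neighbors in $Y$. A count in the style of [15] shows that $|Q_Y|<t$. Indeed, any $t$ vertices of $Q_Y$ would have at least $L-4t^2=t$ common neighbors in $Y$.

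We form a list of candidates. First include all sets of size less than $L$. Next, consider every $Y$ of size $L$ and every $Z\subseteq V$ of size at most $2t$. Apply Theorem 4 to $G-(Y\cup Z)$, protecting $Q_Y\setminus(Y\cup Z)$ and requiring the parity of $|Y\cup Z|$. If it returns $X'$, include $X'\cup Y\cup Z$. Output a smallest candidate that is a pairable vertex-removal stabilizer, or report that there is none. The running time is as claimed.

Let $X^*$ be an optimal set, with a fixed partition into non-adjacent pairs. If $|X^*|<L$, it is a candidate. Otherwise, choose $Y\subseteq X^*$ of size $L$, and let $Z$ be the union of the pairs that meet $Q_Y$. Then $|Z|\le2t$, and $X^*\setminus(Y\cup Z)$ is feasible in the corresponding application of Theorem 4. The resulting candidate $X$ is a vertex-removal stabilizer of even size at most $|X^*|$.

Since $Q_Y\cap Y\subseteq Z$, the set $X\setminus Z$ avoids $Q_Y$. It has even size and contains $Y\setminus Z$. Each of its vertices therefore has at least $4t-|Z|\ge2t$ non-neighbors in it, and it is pairable by Lemma 7. As $Z$ is pairable, so is $X$. □

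## 7. HARDNESS FOR RESTRICTED ADDITIONS

As in the reductions of [12], we use triangles to force vertices to find partners elsewhere.

### 7.1 Simple edge addition

When all old and new edges have the same weight, simple edge addition is polynomial-time solvable [12]. Any second weight makes it hard.

**THEOREM 7.** *Fix rationals $0<\alpha<\beta$. It is **NP**-hard to decide whether a graph with weights in $\{\alpha,\beta\}$ has a simple edge-addition stabilizer. This holds both for freely chosen new weights and when all new edges must have weight $\beta$.*

PROOF. We reduce from 3-DIMENSIONAL MATCHING, which is **NP**-complete [10].

**Input.** Disjoint sets $I,J,K$ of equal size, and triples $\mathcal T\subseteq I\times J\times K$.

**Goal.** Decide whether $\mathcal T$ contains $|I|$ pairwise disjoint triples.

For each $i\in I$, create a triangle on $s_i,b_i,b_i'$. For each $\tau=(i,j,k)\in\mathcal T$, create a *center* $c_\tau$ and two *leaves* $\ell_{\tau,j},\ell_{\tau,k}$. Join $c_\tau$ to $s_i$ and to its two leaves. All these edges are *heavy*, with weight $\beta$. Add the elements of $J\cup K$ as vertices, and add four or five dummy vertices so that $n$ is even.

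The only non-adjacent pairs are $\{\ell_{\tau,j},j\}$ and $\{\ell_{\tau,k},k\}$ for $\tau=(i,j,k)\in\mathcal T$. Every other remaining pair is a *light* edge of weight $\alpha$. Thus the complement of $G$ is a forest.

Suppose that $|I|$ disjoint triples exist. For each chosen triple, add its two non-adjacent pairs with weight $\beta$. Match these pairs, the edges $s_ic_\tau$ of the chosen triples, and all edges $b_ib_i'$. Give all their ends value $\beta/2$. Give each other center value $\beta-\alpha/2$, and match it to one of its leaves. Give every other vertex value $\alpha/2$. The vertices still exposed are leaves and dummies, and their number is even. Matching them by light edges gives a certificate.

Conversely, suppose that a simple stabilizer exists. By Lemma 6, there is a pairable set $X$ such that $G-X$ has a certificate $(M,y)$. The set $X$ contains only leaves and elements of $J\cup K$.

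Call a vertex of $G-X$ *low* if its value is below $\alpha/2$. Low vertices are pairwise non-adjacent, so there are at most two. If one exists, at least three dummies have value above $\alpha/2$. These must be matched by light edges to three distinct low vertices, which is impossible. Hence $y\ge\alpha/2$. It follows that $M$ is perfect in $G-X$, and both ends of each light edge of $M$ have value $\alpha/2$.

Suppose that $b_ib_i'\notin M$. One of these two vertices, say $b_i$, is then matched by a light edge. So $y(s_i),y(b_i')\ge\beta-\alpha/2>\beta/2$. The vertex $b_i'$ needs a heavy edge, but the only available one, $b_i's_i$, is not tight.

Thus $b_ib_i'\in M$. One of its ends has value at most $\beta/2$, so $y(s_i)\ge\beta/2$. Therefore $s_i$ is matched to a center $c_\tau$ with $y(c_\tau)\le\beta/2$. A leaf of $c_\tau$ outside $X$ would have value at least $\beta/2$ and no available heavy edge. So both leaves lie in $X$, where they are paired with the two elements of $\tau$ in $J\cup K$. The pairs in $X$ are disjoint, and hence so are the $|I|$ triples obtained. □

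### 7.2 Prescribed weights

We return to edge addition on arbitrary pairs, and show that the weight bounds in Theorems 3 and 5 are sharp.

**THEOREM 8.** *Fix a rational $\rho>0$, and require every new edge to have weight $\rho W$.*

1. *If $\rho<1/2$, it is **NP**-hard to minimize the number of new vertices that make $G$ stable.*
2. *If $\rho<2$, it is **NP**-hard to minimize the size of an edge-addition stabilizer.*

Both reductions start from VERTEX COVER, which is **NP**-complete [10].

**Input.** A graph $G_0=(V_0,E_0)$ with $E_0\ne\emptyset$, and a positive integer $\kappa\le|V_0|$.

**Goal.** Decide whether $G_0$ has a vertex cover of size $\kappa$.

Put $m=|E_0|+\kappa$. For parameters $\lambda,\mu>\sigma\ge0$, we build a graph $H$. It contains $V_0$, an *apex* $s_e$ for each $e\in E_0$, and vertices $c_{e,v},\ell_{e,v}$ for each $e\in E_0$ and $v\in e$. Its edges are $s_ec_{e,v}$, of weight $\lambda+\sigma$, and $c_{e,v}\ell_{e,v}$ and $c_{e,v}v$, of weight $\mu+\sigma$.

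**LEMMA 8.**

1. *If $G_0$ has a vertex cover of size $\kappa$, then $H$ has a tight pair with $y\ge\sigma$ in which every apex is covered and has value $\lambda$. Exactly $m$ exposed vertices have value $\mu$, and the other exposed vertices lie in $V_0$ and have value $\sigma$.*
2. *Suppose that $H$ has a tight pair with $y\ge\sigma$ in which every apex is covered and has value at least $\lambda$. If at most $m$ exposed vertices have value at least $\mu$, then $G_0$ has a vertex cover of size $\kappa$.*

PROOF. For the first part, let $C$ be the vertex cover. Give value $\lambda$ to the apexes, $\mu$ to $C$, and $\sigma$ to $V_0\setminus C$. Write each $e\in E_0$ as $uv$ with $v\in C$. Match $s_ec_{e,v}$ and $c_{e,u}\ell_{e,u}$. Give value $\sigma$ to $c_{e,v}$ and $\ell_{e,u}$, and value $\mu$ to $c_{e,u}$ and $\ell_{e,v}$. This is the required pair.

For the second part, let $C$ be the set of $v\in V_0$ such that $s_ec_{e,v}$ is matched for some $e$. It is a vertex cover of $G_0$. For each such matched edge, $y(c_{e,v})=\sigma$, and so $y(\ell_{e,v}),y(v)\ge\mu$. These $|E_0|$ vertices $\ell_{e,v}$ are exposed.

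Each $v\in C$ accounts for one further exposed vertex of value at least $\mu$. Either $v$ itself is exposed, or it is matched to some $c_{f,v}$. In the latter case $y(c_{f,v})=\sigma$, and $\ell_{f,v}$ is exposed with value at least $\mu$. It was not counted before, since $c_{f,v}$ is not matched to an apex. Hence $|E_0|+|C|\le m$, that is, $|C|\le\kappa$. □

PROOF OF THEOREM 8. In both constructions $W=1$, so new edges have weight $\rho$. We show that $m$ operations suffice exactly when $G_0$ has a vertex cover of size $\kappa$.

*Vertex addition.* Take $\lambda=1/2$, $\mu=\rho$ and $\sigma=0$. Obtain $G$ from $H$ by attaching at each apex a triangle $s_e,b_e,b_e'$ with unit weights.

Given a vertex cover, take the pair from Lemma 8(1). Match each $b_eb_e'$, with value $1/2$ at both ends. Match each of the $m$ deficient vertices to a new pendant vertex of value zero. This gives a certificate.

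Conversely, suppose that at most $m$ new vertices make $G$ stable. Restricting a certificate to $G$ gives a tight pair $(M,y)$ with at most $m$ deficient vertices. Each exposed vertex has value at most $\rho<1/2$.

If $b_eb_e'\notin M$, then one of these vertices, say $b_e$, is exposed. This forces $y(s_e),y(b_e')>1/2$. Then $b_e'$ must be matched to $s_e$, but that edge is not tight. So $b_eb_e'\in M$, which gives $y(s_e)\ge1/2$, and $s_e$ is matched within $H$. Lemma 8(2) now applies.

*Edge addition.* Choose rationals $\lambda$ and $\sigma$ with

$$\rho/2<\lambda,\qquad 0<\sigma<\lambda,\qquad \lambda+2\sigma\le\min\{\rho,1\}.$$

This is possible because $0<\rho<2$. Put $\mu=2\sigma$. Add to $H$ vertices $d_1,\dots,d_m$, a separate edge $hh'$ of weight one, and $2m+3$ or $2m+4$ dummies, so that the number of vertices is even. Join all pairs that are still non-adjacent by *light* edges of weight $2\sigma$. Finally, add a vertex $r$, joined with weight $\lambda$ to all apexes and all $d_i$. In the resulting graph $G$, the number $n$ is odd and $W=1$. Moreover, $G-r$ is complete, with all weights at least $2\sigma$.

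Given a vertex cover, take the pair from Lemma 8(1). Raise the values of the $m$ exposed vertices of value $\mu$ to $\rho-\lambda\ge\mu$. Match them by new edges to $d_1,\dots,d_m$, which receive value $\lambda$. Match $hh'$, with value $1/2$ at both ends. Give the dummies value $\sigma$, and put $y(r)=0$. The exposed vertices other than $r$ are even in number, have value $\sigma$, and are pairwise joined by light edges. Matching them gives a certificate.

Conversely, let $(M,y)$ be a certificate after at most $m$ edge additions. Call an edge *new* if its weight was raised, and *old* otherwise. Since weights only grow, $y$ is a cover of $G$.

Suppose that some $v\ne r$ has $y(v)<\sigma$. Then every vertex other than $r$ and $v$ has value above $\sigma$, and is covered. At least $2m+2$ dummies differ from $v$. At most $2m$ of them lie on new edges, and at most one is matched to $v$. A remaining dummy has no tight edge available, a contradiction.

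Thus $y\ge\sigma>0$ outside $r$. Since $n$ is odd, $r$ is exposed and $y(r)=0$. All apexes and all $d_i$ therefore have value at least $\lambda$. No vertex of value above $\sigma$ is matched by an old light edge, so each $d_i$ is matched by a new edge. Since $2\lambda>\rho$, a new edge of $M$ has at most one end of value at least $\lambda$. Hence there are exactly $m$ new edges, each contains some $d_i$, and none contains an apex.

Consider the old edges of $M$ that belong to $H$. They cover every apex. A vertex of $H$ that they expose and that has value at least $\mu$ must be matched by a new edge, so there are at most $m$ such vertices. Lemma 8(2) completes the proof. □

## REFERENCES

[1] S. Ahmadian, H. Hosseinzadeh, and L. Sanità. Stabilizing network bargaining games by blocking players. *Mathematical Programming*, 172:249–275, 2018.

[2] E. Balas. Integer and fractional matchings. *Annals of Discrete Mathematics*, 11:1–13, 1981.

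[3] M. Bateni, M. Hajiaghayi, N. Immorlica, and H. Mahini. The cooperative game theory foundations of network bargaining games. In *Proceedings of ICALP 2010*, pages 67–78, 2010.

[4] M. Benedek, P. Biró, M. Johnson, D. Paulusma, and X. Ye. The complexity of matching games: A survey. *Journal of Artificial Intelligence Research*, 77:459–485, 2023.

[5] P. Biró, W. Kern, and D. Paulusma. Computing solutions for matching games. *International Journal of Game Theory*, 41(1):75–90, 2012.

[6] A. Bock, K. Chandrasekaran, J. Könemann, B. Peis, and L. Sanità. Finding small stabilizers for unstable graphs. *Mathematical Programming*, 154:173–196, 2015.

[7] K. Chandrasekaran, C. Gottschalk, J. Könemann, B. Peis, D. Schmand, and A. Wierz. Additive stabilizers for unstable graphs. *Discrete Optimization*, 31:56–78, 2019.

[8] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53(4):873–888, 1985.

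[9] X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research*, 24(3):751–766, 1999.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[11] M. Gerstbrein, L. Sanità, and L. Verberk. Stabilization of capacitated matching games. arXiv:2211.12179, 2022.

[12] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto. Efficient stabilization of cooperative matching games. In *Proceedings of AAMAS 2016*, 2016.

[13] J. M. Kleinberg and É. Tardos. Balanced outcomes in social exchange networks. In *Proceedings of STOC 2008*, pages 295–304, 2008.

[14] Z. K. Koh and L. Sanità. Stabilizing weighted graphs. *Mathematics of Operations Research*, 45(4):1318–1341, 2020.

[15] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

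[16] G. L. Nemhauser and L. E. Trotter, Jr. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[17] L. Sanità and L. Verberk. Capacitated network bargaining games: Stability and structure. arXiv:2311.09904, 2023.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
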